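\documentclass[draftcls, onecolumn, 12pt]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newcommand{\mb}{\mathbf}
\newcommand{\mc}{\mathcal}
\newcommand{\Siso}{\mc S^{\mathrm{isom}}}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{definition}{\textbf{Definition}}
\newtheorem{construction}{\textbf{Construction}}

\begin{document}

\title{A Counting Proof for the Lowest Complexity of Isomorphic-DRT-Based Structures in Message Passing Algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A node with $n$ edges in a message passing algorithm computes $n$ outgoing messages, each from all incoming messages but one. Lu, He, and Tang studied structures in which these computations are labelled copies of one directed rooted tree (DRT) whose levels each have constant degree. They proved that, among such structures with given level degrees, cyclic labelling has the lowest complexity. We give a shorter proof. If every unit adds modulo $n$, the inputs can be recovered from the outputs, so every level needs $n$ units. We also reprove their result that these structures, pruned if necessary, have the lowest latency among all structures, assuming as they do that a unit with more inputs is never faster. Finally, when the lowest latency increases strictly from $n$ to $n+1$ inputs, we show that a cyclic structure has the lowest complexity among all latency-optimal structures with $n$ inputs.
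\end{abstract}

\section{Introduction}

Message passing underlies many algorithms for inference and decoding, including the iterative decoders of low-density parity-check codes \cite{KFL}. Its basic step takes place at a single node. The node receives $\mb x=(x_1,\ldots,x_n)$ and returns $\mb y=(y_1,\ldots,y_n)$, where $y_j$ combines every incoming message except $x_j$.

Each $y_j$ can be evaluated along a directed rooted tree (DRT) of computation units, and a subtree common to several DRTs needs to be built only once. The resulting graph is called a structure. For example, let $n=7$, read subscripts modulo 7, and put
\[
p_j=f(x_j,x_{j+1}),\qquad y_j=f(p_{j+1},p_{j+3},p_{j+5}),
\]
where $f$ is the combining operation. This cyclic structure has two levels with seven units in each. Could another labelling of the same seven trees allow more sharing?

For two-input units and $n=2^k+1$, He, Cai, and Zhou \cite[Theorem 6]{HCZ} showed that the cyclic structure has the lowest complexity among latency-optimal structures. Lu, He, and Tang \cite{LHT} allowed multi-input units and introduced isomorphic-DRT-based structures, of which the example is one. Their main structural theorem \cite[Theorem 4]{LHT} says that cyclic labelling is optimal in this class for given level degrees. Their other three theorems concern the correctness and running time of algorithms. Two of those treat star-tree-based structures, which we do not discuss. The recent work \cite{LHTM} quotes the two-input result and develops new constructions for the tradeoff between complexity and latency.

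To our knowledge, the only previous proof of \cite[Theorem 4]{LHT} is the original one. It attaches a binary vector to every node and forms, at each level, the set of XOR sums over subsets of even size. It then shows that these sets are nested, and computes the size of the set at the output level. We replace these steps by running the structure with addition modulo $n$ and applying the pigeonhole principle. The results, all for $n\ge3$ and the model of \cite{LHT} recalled in Section \ref{sec:structures}, are as follows.
\begin{itemize}
\item Our main contribution is a proof of \cite[Theorem 4]{LHT}, in its full generality, in a few lines (Theorem \ref{thm:main}). It uses no auxiliary lemma and no linear algebra.
\item We obtain the lowest latency among all structures by looking at a single path (Theorem \ref{thm:latency}). This replaces the level-by-level rebuilding of a tree in \cite[Lemma 8]{LHT}.
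\item If the lowest latency increases strictly from $n$ to $n+1$ inputs, we show that a cyclic structure has the lowest complexity among \emph{all} latency-optimal structures with $n$ inputs (Theorem \ref{thm:all}). The comparison in \cite{LHT} is only with isomorphic-DRT-based structures.
\end{itemize}

The ideas have precedents in other settings. Bounding the cuts of a circuit through the map it computes, and deducing the existence of disjoint paths, is classical; see Valiant \cite{Valiant}. The closest argument we know is that of Au \cite{Au}, who inverts the all-but-one sums over the integers and counts states to bound the reads of a small-space algorithm. Vishwanathan \cite{Vish} used the pigeonhole principle in place of linear algebra for the Graham--Pollak theorem. The bound for one level can also be viewed as an instance of the known fact that $K_{n,n}$ minus a perfect matching cannot be decomposed into fewer than $n$ complete bipartite graphs \cite{dCG,LLS}. None of these results is assumed below.

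Sections \ref{sec:prelim} and \ref{sec:structures} fix the notation and the model. Section \ref{sec:isom} contains the three theorems and their proofs, and Section \ref{sec:conclusion} closes the paper.

\section{Preliminaries}\label{sec:prelim}

Throughout, $n\ge 3$ is the number of inputs and $m\ge2$ is the largest number of inputs of a unit. Write $[n]=\{1,\ldots,n\}$, $X=\{x_1,\ldots,x_n\}$, and $Y=\{y_1,\ldots,y_n\}$. Let $\mathbb Z_+$ denote the non-negative integers and $\mathbb Z_n$ the integers modulo $n$.

In a directed acyclic graph $G$, the \emph{children} of a node $a$ are the nodes with an edge into $a$, and their number is the \emph{degree} $d(a)$. The subgraph formed by all paths ending at $a$ is denoted by $E(a,G)$. A DRT is a rooted tree whose edges point towards the root. The \emph{height} of a node is the number of edges in a longest path ending at it. Two DRTs with labelled leaves are \emph{the same} if some isomorphism between them preserves these labels.

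\section{Structures and Their Costs}\label{sec:structures}

This section recalls the model of \cite{LHT}.

\begin{definition}
A \emph{structure} with $n$ inputs is a directed acyclic graph $S$ with source set $X$ and sink set $Y$ such that
\begin{enumerate}
\item each $E(y_j,S)$ is a DRT with leaf set $X\setminus\{x_j\}$;
\item each node outside $X$ has degree between $2$ and $m$;
\item the subtrees $E(a,S)$, $a\in S$, are pairwise different.
\end{enumerate}
The set of these structures is $\mc S_n$. A \emph{full path} is a path from $X$ to $Y$.
\end{definition}

Suppose that, for each $j\in[n]$, $D_j$ is a DRT with leaf set $X\setminus\{x_j\}$ and internal degrees between $2$ and $m$. The \emph{union} $\bigvee_j D_j$ is formed by keeping one copy of each subtree and naming the root of $D_j$ as $y_j$. Two nodes of one $D_j$ have different leaf sets, so they are never merged, and only the roots have $n-1$ leaves, so they remain sinks. Thus the union is a structure whose tree at $y_j$ is $D_j$.

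A unit with $t$ inputs has complexity $c_t$ and latency $l_t$, where
\[
0\le c_2\le\cdots\le c_m,\qquad 0\le l_2\le\cdots\le l_m.
\]

\begin{definition}
The \emph{complexity} and \emph{latency} of a structure $S$ are
\[
c(S)=\sum_{a\in S\setminus X}c_{d(a)},\qquad
l(S)=\max_{P}\sum_{a\in P\setminus X}l_{d(a)},
\]
where the sums are over nodes and $P$ ranges over full paths. We call $S$ \emph{latency-optimal} if it minimizes $l(S)$ over $\mc S_n$.
\end{definition}

The \emph{type vector} $\mb w(P)$ of a full path $P$ is $(w_1,\ldots,w_{m-1})$, where $w_i$ counts the nodes of degree $i+1$ on $P$. For $\mb w\in\mathbb Z_+^{m-1}$, put
\[
\pi(\mb w)=\prod_{i=1}^{m-1}(i+1)^{w_i},\qquad
\gamma(\mb w)=\sum_{i=1}^{m-1}w_ic_{i+1},\qquad
\lambda(\mb w)=\sum_{i=1}^{m-1}w_il_{i+1}.
\]
For the units on a path of type $\mb w$, these are the product of the degrees, the total complexity, and the total latency.

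\section{Optimal Isomorphic-DRT-Based Structures}\label{sec:isom}

Section \ref{sub:def} describes the class of structures and the cyclic labelling. Section \ref{sub:latency} treats latency. Section \ref{sub:main} proves the main theorem and does not depend on Section \ref{sub:latency}. Section \ref{sub:all} combines the two arguments.

\subsection{Isomorphic DRTs and Cyclic Structures}\label{sub:def}

\begin{definition}
An \emph{isomorphic DRT} with level degrees $\rho_1,\ldots,\rho_h\in\{2,\ldots,m\}$ is a DRT in which all leaves are at distance $h\ge1$ from the root and every node of height $k\in[h]$ has $\rho_k$ children. Its type vector $\mb w$ is given by $w_i=|\{k:\rho_k=i+1\}|$.
\end{definition}

By induction on $h$, this is equivalent to the condition in \cite{LHT} that siblings have isomorphic subtrees. Such a tree has $\rho_1\cdots\rho_h=\pi(\mb w)$ leaves. The following construction combines \cite[Constructions 3--5]{LHT}.

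\begin{construction}\label{con}
Let $\mb w\neq\mb 0$ and $n=1+\pi(\mb w)$.

Step 1: Choose an isomorphic DRT $D$ of type $\mb w$, and draw it in the plane.

Step 2: For each $j\in[n]$, label the leaves of a copy $D_j$ of $D$ with $X\setminus\{x_j\}$, in any order.

Step 3: Output $\bigvee_jD_j$.
\end{construction}

The possible outputs are the \emph{isomorphic-DRT-based structures} of type $\mb w$, and they form the set $\Siso(\mb w)$. All their full paths have type $\mb w$, so they have latency $\lambda(\mb w)$. An output is called \emph{cyclic} if the leaves of each $D_j$ read $x_{j+1},x_{j+2},\ldots,x_{j+n-1}$ from left to right, with subscripts modulo $n$.

\subsection{The Lowest Latency Among All Structures}\label{sub:latency}

The next theorem is the conclusion drawn in \cite{LHT} from Lemmas 8--10 of that paper. Define
\[
L(n)=\min\{\lambda(\mb w):\mb w\in\mathbb Z_+^{m-1},\ \pi(\mb w)\ge n-1\}.
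\]
The minimum exists, because it suffices to consider vectors with $\sum_iw_i\le n$.

\begin{theorem}\label{thm:latency}
For $n\ge3$, the lowest latency in $\mc S_n$ is $L(n)$. If $\mb w$ attains the minimum defining $L(n)$, then every structure in $\Siso(\mb w)$ can be pruned to a latency-optimal structure in $\mc S_n$.
\end{theorem}

\begin{IEEEproof}
Let $S\in\mc S_n$ and $j\in[n]$. Walk from $y_j$ down to a leaf, choosing a child uniformly at random at each step. A full path $P$ ending at $y_j$ is traced with probability $1/\pi(\mb w(P))$. This gives Kraft's equality in mixed-radix form (cf.\ \cite{Kraft}):
\begin{equation}\label{eq:kraft}
\sum_{P\text{ ending at }y_j}\frac1{\pi(\mb w(P))}=1.
\end{equation}
The sum has $n-1$ terms, so some $P$ has $\pi(\mb w(P))\ge n-1$. Hence $l(S)\ge\lambda(\mb w(P))\ge L(n)$.

Conversely, let $\mb w$ attain $L(n)$ and let $S'\in\Siso(\mb w)$, which has at least $n$ inputs. For each $j\in[n]$, keep only those paths of $E(y_j,S')$ that start in $\{x_1,\ldots,x_n\}$, and replace every node left with one child by that child. No degree increases, so the union of these $n$ trees is a structure in $\mc S_n$ of latency at most $\lambda(\mb w)=L(n)$.
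\end{IEEEproof}

Splitting off one level gives $L(n)=\min_{2\le t\le m}\{l_t+L(1+\lceil (n-1)/t\rceil)\}$ with $L(2)=0$, which computes $L(n)$ in $O(mn)$ steps. Under the constraint $\pi(\mb w)=n-1$, the same recursion holds with $t$ restricted to divisors of $n-1$ and $\min\emptyset=\infty$. This is \cite[Theorem 3]{LHT}.

\subsection{The Lowest Complexity for a Given Type Vector}\label{sub:main}

We now come to the main theorem. The short count for the cyclic structure is the one in \cite{LHT}. The simplification is in the lower bound.

\begin{theorem}[Lu, He, and Tang {\cite[Theorem 4]{LHT}}]\label{thm:main}
Let $\mb w\ne\mb0$ and $n=1+\pi(\mb w)$. Every $S\in\Siso(\mb w)$ satisfies
\[
c(S)\ge n\sum_{i=1}^{m-1}w_ic_{i+1},
\]
and equality holds if $S$ is cyclic.
\end{theorem}

\begin{IEEEproof}
Let $S$ be built from a tree with level degrees $\rho_1,\ldots,\rho_h$, and let $H_k$ be its set of nodes of height $k$. Then $H_h=Y$, and for $k\in[h]$ every node of $H_k$ has $\rho_k$ children, all in $H_{k-1}$. Since $c(S)=\sum_{k=1}^h|H_k|c_{\rho_k}$, it is enough to show that $|H_k|\ge n$, with equality if $S$ is cyclic.

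Give the inputs arbitrary values in $\mathbb Z_n$, and let every other node add the values of its children. With $\sigma=x_1+\cdots+x_n$, we get $y_j=\sigma-x_j$. Hence $y_1+\cdots+y_n=n\sigma-\sigma=-\sigma$, and
\begin{equation}\label{eq:inverse}
x_j=-(y_1+\cdots+y_n)-y_j .
\end{equation}
The values on $H_k$ determine those on all higher levels, so by \eqref{eq:inverse} they determine $\mb x$. There are $n^n$ choices of $\mb x$ and at most $n^{|H_k|}$ lists of values on $H_k$. Therefore $|H_k|\ge n$.

If $S$ is cyclic, all subtrees of height $k$ have the same shape and consecutively labelled leaves. Each is determined by its leftmost label, so $|H_k|\le n$.
\end{IEEEproof}

The modulus matters. Modulo 2, the map $\mb x\mapsto\mb y$ sends the all-ones vector to zero when $n$ is odd. The proof in \cite{LHT} works modulo 2, and it makes up for this lost dimension by following subsets of even size from level to level. Modulo $n$, nothing is lost.

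\subsection{The Lowest Complexity Among All Latency-Optimal Structures}\label{sub:all}

Identity \eqref{eq:inverse} holds in every structure, whether or not it has levels. Lemma \ref{lem:paths} turns it into a statement about paths, and Theorem \ref{thm:all} combines that statement with \eqref{eq:kraft}.

We use Menger's theorem \cite[Theorem 9.1]{Schrijver}: for node sets $X$ and $Y$ in a finite directed graph, the largest number of pairwise node-disjoint paths from $X$ to $Y$ equals the smallest size of a node set meeting every such path. This node set may contain nodes of $X$ and $Y$.

\begin{lemma}\label{lem:paths}
Every $S\in\mc S_n$ has $n$ pairwise node-disjoint full paths.
\end{lemma}

\begin{IEEEproof}
Let $H$ meet every full path, and let all units add modulo $n$. By \eqref{eq:inverse}, two different input vectors give different values at some output. Whenever they give different values at a unit, they do so at one of its children. They therefore differ along an entire full path, and hence somewhere on $H$. Thus $n^{|H|}\ge n^n$, and Menger's theorem applies.
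\end{IEEEproof}

\begin{theorem}\label{thm:all}
Let $n\ge3$ satisfy $L(n+1)>L(n)$, and let
\[
W=\{\mb w:\pi(\mb w)=n-1,\ \lambda(\mb w)=L(n)\}.
\]
Then $W\neq\emptyset$, and the lowest complexity among all latency-optimal structures in $\mc S_n$ is $n\min_{\mb w\in W}\gamma(\mb w)$. A cyclic structure attains it.
\end{theorem}

\begin{IEEEproof}
Let $S\in\mc S_n$ be latency-optimal. By Theorem \ref{thm:latency}, every full path $P$ has $\lambda(\mb w(P))\le L(n)<L(n+1)$, and so $\pi(\mb w(P))\le n-1$. Each of the $n-1$ terms in \eqref{eq:kraft} is then at least $1/(n-1)$, which forces $\pi(\mb w(P))=n-1$ for every $P$. The definition of $L(n)$ now gives $\mb w(P)\in W$.

Adding the complexities of the $n$ disjoint paths in Lemma \ref{lem:paths} yields $c(S)\ge n\min_{\mb w\in W}\gamma(\mb w)$. A cyclic structure of a minimizing type has latency $L(n)$ and, by Theorem \ref{thm:main}, has this complexity.
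\end{IEEEproof}

For $m=2$ and $l_2>0$, the hypothesis says that $n-1$ is a power of two, so Theorem \ref{thm:all} contains \cite[Theorem 6]{HCZ}. For $m=3$, $l_2=2$, and $l_3=3$, we have $L(7)=5<6=L(8)$ and $W=\{(1,1)\}$. In this case no latency-optimal structure with seven inputs is cheaper than the example in the Introduction.

The hypothesis cannot be omitted, even when $W\ne\emptyset$. Take $m=3$, $n=5$, and $c_2=c_3=l_2=l_3=1$. Then $L(5)=L(6)=2$ and $W=\{(2,0)\}$, so the cyclic structure has ten units. However, the following seven units also have latency 2:
\begin{gather*}
a=f(x_1,x_2),\qquad b=f(x_3,x_4),\qquad y_5=f(a,b),\\
y_1=f(x_2,b,x_5),\quad y_2=f(x_1,b,x_5),\quad
y_3=f(a,x_4,x_5),\quad y_4=f(a,x_3,x_5).
\end{gather*}

\section{Conclusion}\label{sec:conclusion}

A structure whose units add modulo $n$ loses no information about its inputs. This forces at least $n$ units in every level of an isomorphic-DRT-based structure, and so proves the theorem of Lu, He, and Tang that cyclic labelling has the lowest complexity for a given type vector. Together with Kraft's equality and Menger's theorem, it also gives the lowest complexity among all latency-optimal structures when $L(n+1)>L(n)$. We have not determined that complexity when $L(n+1)=L(n)$.

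\end{document}
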